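# A Short Proof of the Oracle Property in Variable Selection for Optimal Treatment Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Zhang and Zeng (2013) estimate a linear treatment rule by least squares with a possibly misspecified baseline model, and select its variables by the adaptive LASSO. Their theorems assert that the unpenalized estimator is asymptotically normal and that the penalized estimator has the oracle property. We give a short, self-contained proof of both. The setting is theirs: independent and identically distributed data of fixed dimension, a known propensity score, a correct linear contrast, and a smooth baseline model with compact parameter set. As in their argument, the population loss has a unique interior minimizer with nonsingular Hessian, and the derivatives of the loss satisfy moment and domination conditions. The proof has two features: (i) one covering argument yields the root-$n$ rate, with no preliminary proof of consistency; (ii) two comparisons with an orthogonal projection yield the oracle property, with no Karush–Kuhn–Tucker conditions or epi-convergence. We also correct two formulas in the printed regularity conditions, and show by example that the theorems fail if either is left as printed.

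**Keywords:** Adaptive LASSO; A-learning; Misspecified baseline; Oracle property; Variable selection

## 1 Introduction

A treatment rule uses a patient's baseline characteristics to choose a therapy. Only covariates that modify the treatment effect matter for this choice, and one would like to find them without modeling the rest of the outcome correctly. A-learning [1] makes this possible when the treatment assignment probabilities are known. Lu, Zhang and Zeng [2] expressed it as a least squares problem and added the adaptive LASSO penalty [3]. Their Theorem 1 is the asymptotic normality of the unpenalized estimator. Their Theorem 2, which depends on it, is the oracle property of the penalized estimator.

In [2], Theorem 1 is obtained from the argmax theorem, followed by a joint expansion of the estimating equations for the contrast and baseline parameters. A complete proof along these lines must also establish tightness of the estimator and control the loss uniformly. For Theorem 2, the reader is referred to [3] and [4]. The paper [5] restates Theorem 1 without a new proof, and [6] treats growing dimension under further design and tail conditions.

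There are three familiar ways to prove an oracle property. Zou [3] uses epi-convergence to find the limit law and then the Karush–Kuhn–Tucker (KKT) conditions to find the zeros. A second approach, in the manner of [7], proves a rate for the penalized estimator, uses it in the first-order conditions to find the zeros, and solves the remaining equations ([4], [8], [9]; see also [10]). Among these papers, [8] and [9] are closest to our argument, since they work with a quadratic form centered at a preliminary estimator. A third approach constructs a candidate with the correct signs and verifies the KKT conditions [11].

In this article, we prove both theorems by comparing a minimizer with an explicit competitor three times. The unpenalized estimator is compared with the population minimizer. The penalized estimator is compared with its own projection onto the true model, and then with the projection of the unpenalized estimator. The only probabilistic limit theorems needed are the law of large numbers, the central limit theorem and Slutsky's theorem.

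The underlying devices are classical. The covering argument is Wald's [12], and its use on a compactified parameter space is standard ([13], Section 5.2.1). Normalizing a least squares criterion by a squared distance appears in [14], and a population version appears in Section 6 of [9]. Comparing a point with its nearest point in a constraint set is the idea of exact penalization [15]. Our contribution is to combine these devices so that the intermediate results of the earlier proofs are no longer needed.

Section 2 describes the estimators and states the theorems. Section 3 discusses the simplification. The Appendix contains the regularity conditions, the proofs and the two examples.

## 2 Method

### 2.1 Estimation Framework

We observe $n$ copies of $Z=(Y,X,A)$, with response $Y$, covariates $X\in\mathbb R^p$ and treatment $A\in\{0,1\}$. The dimension $p$ is fixed. Let $\pi(x)=P(A=1\mid X=x)$ and $\tilde X=(1,X^T)^T$. The model is

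$$E(Y\mid X,A)=h_0(X)+A\,\beta_0^T\tilde X, \tag{2.1}$$

with $h_0$ unspecified. Under the causal assumptions of [2], the optimal rule treats when $\beta_0^T\tilde X>0$. Those assumptions serve to interpret $\beta_0$ and are not needed in the proofs.

Put $D=\tilde X\{A-\pi(X)\}$ and write $P_n$ for the sample average. Given a working baseline $\varphi(x;\gamma)$, $\gamma\in\Gamma$, define for $\theta=(\beta,\gamma)\in\Theta=\mathbb R^{p+1}\times\Gamma$

$$\ell_\theta=\{Y-\varphi(X;\gamma)-\beta^TD\}^2,\qquad L_n(\theta)=P_n\ell_\theta,\qquad G(\theta)=E\ell_\theta\in[0,\infty].$$

The unpenalized estimator $\tilde\theta=(\tilde\beta,\tilde\gamma)$ is any measurable minimizer of $L_n$. The penalized estimator $\hat\beta$ minimizes

$$L_n(\beta,\tilde\gamma)+\lambda_n\sum_{j=1}^{p+1}w_j|\beta_j|,\qquad w_j=1/|\tilde\beta_j|. \tag{2.2}$$

We take $\infty\cdot0=0$, so that $\tilde\beta_j=0$ forces $\hat\beta_j=0$.

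### 2.2 Asymptotic properties

Let $\theta^*=(\beta^*,\gamma^*)$ minimize $G$, and set

$$e=Y-\varphi(X;\gamma^*)-D^T\beta^*,\qquad H=E(DD^T),\qquad \Lambda=E(e^2DD^T).$$

The supports of $\beta_0$ and $\hat\beta$ are denoted by $S$ and $\hat S$.

**Theorem 1.** *Suppose that model (2.1) holds, that $\pi$ is known, and that conditions (A0)–(A4) of the Appendix are satisfied. Then $\beta^*=\beta_0$ and*

$$\sqrt n(\tilde\beta-\beta_0)\xrightarrow{d}N(0,V),\qquad V=H^{-1}\Lambda H^{-1}.$$

**Theorem 2.** *Suppose, in addition, that $n\lambda_n\to\infty$.*

*(i) (Selection consistency) If $\lambda_n\to0$, then $P(\hat S=S)\to1$.*

*(ii) (Asymptotic normality) If $\sqrt n\lambda_n\to0$, then*

$$\sqrt n(\hat\beta_S-\beta_{0,S})\xrightarrow{d}N(0,\Sigma),\qquad \Sigma=(H_{SS})^{-1}\Lambda_{SS}(H_{SS})^{-1}.$$

**Remark.** The matrix $V$ is the matrix $U_{11}^{-1}\Omega_{11}U_{11}^{-1}$ of [2], because $U_{11}=2H$ and $\Omega_{11}=4\Lambda$. In [2], part (i) is stated under the stronger condition $\sqrt n\lambda_n\to0$. The wider range given here is known for the ordinary linear model [10].

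## 3 Discussion

For Theorem 1, the saving comes from applying Wald's argument to the second-order difference quotient of the loss. In polar coordinates this quotient is continuous at radius zero and at radius infinity. One finite cover therefore gives existence, tightness, consistency and the rate together, without any integrable envelope for $\varphi$ over $\Gamma$. The limit law then follows from the normal equation for $\beta$ alone.

For Theorem 2, the saving comes from the choice of competitor. If the noise coordinates of $\hat\beta$ are simply set to zero, the change in loss involves the error in the remaining coordinates, so a rate for $\hat\beta$ is needed first. Projecting in the metric of the loss makes that term vanish. The proof consequently needs no preliminary rate for $\hat\beta$, no analysis of signs and no subgradients.

We have not considered growing dimension, or the extension to estimated propensity scores mentioned in a remark of [2].

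## Appendix

We write $|\cdot|$ for the Euclidean or operator norm and $|\cdot|_1$ for the $\ell_1$ norm. The gradient and Hessian of $\ell_\theta$ at $\theta^*$ are $\dot\ell$ and $\ddot\ell$. Let $H_n=P_n(DD^T)$. "With high probability" means with probability tending to one.

### Regularity Conditions

- **(A0)** $G$ has a unique minimizer $\theta^*$, which is interior to $\Theta$. Both $G(\theta^*)$ and $\Omega=E(\dot\ell\dot\ell^T)$ are finite.
- **(A1)** The data are an independent and identically distributed sample.
- **(A2)** $\Gamma\subset\mathbb R^q$ is compact, and $\varphi(x;\cdot)$ is continuously differentiable.
- **(A3)** $U=E\ddot\ell$ exists and is nonsingular.
- **(A4)** Near $\theta^*$, the third partial derivatives of $\ell_\theta$ are bounded by an integrable function of $Z$.

Condition (A0) is not numbered in [2], but it is used there to define $\theta^*$, to write its first-order equation, and to apply the central limit theorem. Conditions (A1)–(A4) are those of [2], with two formulas corrected:

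(a) In [2], $U$ is introduced as the limit of the sample Hessians, which is $E\ddot\ell$. The formula displayed there omits the term $-2E\{e\,\partial^2\varphi/\partial\gamma\partial\gamma^T\}$ from the lower block.

(b) The function in (A4) is printed as the residual, without the square. It is the squared residual that is expanded in the proof.

Neither correction matters for the constant and linear baselines used in [2]. The examples at the end show that both are needed in general.

We use (A4) only through the following consequence of (A3), (A4) and the mean value theorem.

- **(B)** On some ball $\{|\theta-\theta^*|\le r_0\}\subset\Theta$, the function $\ell_\theta$ is twice continuously differentiable, and its Hessian has norm at most $M(Z)$, where $EM<\infty$.

### Proof of Theorem 1

**Lemma** (Wald's covering argument). *Let $K$ be a compact metric space. Let the random variables $f_k(Z)$, $k\in K$, be continuous in $k$ and bounded below by a common integrable variable. If $Ef_k\in(0,\infty]$ for every $k$, then there is a constant $c>0$ such that $\inf_kP_nf_k\ge c$ with high probability.*

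*Proof.* The infimum of $f$ over an open ball centered at $k$ is measurable, by separability, and increases to $f_k$ as the ball shrinks. By monotone convergence, it has positive mean for some ball. Cover $K$ by finitely many such balls, choose $c>0$ below all the corresponding means, and apply the law of large numbers to each infimum. ∎

*Step 1: the population minimizer.* By (B) and dominated convergence, $G$ has a second-order expansion at $\theta^*$ with gradient $E\dot\ell$ and Hessian $U$. Since $\theta^*$ is an interior minimizer and $U$ is nonsingular, $E\dot\ell=0$ and $U$ is positive definite. So is its upper block $2H$.

Because $E(D\mid X)=0$,

$$E\{Df(X)\}=0\quad\text{whenever }Df(X)\text{ is integrable}. \tag{A.1}$$

By (2.1), $E(e\mid X,A)$ is $D^T(\beta_0-\beta^*)$ plus a function of $X$. Both $e$ and $D$ are square integrable, so the $\beta$-part of $E\dot\ell=0$ reads $0=E(De)=H(\beta_0-\beta^*)$. Hence $\beta^*=\beta_0$.

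*Step 2: the rate.* For $r>0$ and a unit vector $u=(u_\beta,u_\gamma)$ with $\theta^*+ru\in\Theta$, put

$$\rho_{r,u}=\frac{\ell_{\theta^*+ru}-\ell_{\theta^*}-r\,u^T\dot\ell}{r^2}.$$

Let $K$ be the closure of this set of pairs $(r,u)$ in the compact space $[0,\infty]\times\{|u|=1\}$. As $\Theta$ is closed, only points with $r=0$ or $r=\infty$ are added. The function $\rho$ extends continuously to $r=0$ by Taylor's theorem, and to $r=\infty$ because $\varphi(X;\cdot)$ is bounded on $\Gamma$. Its values and means are as follows.

| Radius | $\rho_{r,u}$ | $E\rho_{r,u}$ | Why the mean is positive |
|---|---|---|---|
| $r=0$ | $u^T\ddot\ell u/2$ | $u^TUu/2$ | $U$ is positive definite |
| $0<r<\infty$ | as defined | $\{G(\theta^*+ru)-G(\theta^*)\}/r^2$ | $\theta^*$ is the unique minimizer |
| $r=\infty$ | $(u_\beta^TD)^2$ | $u_\beta^THu_\beta$ | $\Gamma$ is bounded, so $u_\gamma=0$ and $u_\beta\ne0$ |

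For $r\le r_0$, condition (B) gives $\rho_{r,u}\ge-M$. For $r>r_0$, nonnegativity of the loss gives $\rho_{r,u}\ge-\ell_{\theta^*}/r_0^2-|\dot\ell|/r_0$. Both bounds are integrable, so the Lemma applies. With high probability,

$$L_n(\theta)-L_n(\theta^*)\ge c|\theta-\theta^*|^2-|P_n\dot\ell|\,|\theta-\theta^*|\qquad\text{for all }\theta\in\Theta.$$

On this event $L_n$ is coercive, so a minimizer exists. At any minimizer the left side is at most zero. Therefore

$$|\tilde\theta-\theta^*|\le|P_n\dot\ell|/c=O_p(n^{-1/2}). \tag{A.2}$$

*Step 3: the limit law.* The normal equation for $\tilde\beta$ is

$$H_n(\tilde\beta-\beta_0)=P_n(De)-P_n\big[D\{\varphi(X;\tilde\gamma)-\varphi(X;\gamma^*)\}\big].$$

The matrix $J_\gamma=D\,\partial\varphi(X;\gamma)/\partial\gamma^T$ is half the off-diagonal block of the Hessian of $\ell_\theta$. On the ball $|\gamma-\gamma^*|\le r_0$ it is continuous in $\gamma$, is bounded by $M$, and has mean zero by (A.1). Applying the Lemma to $\epsilon\pm(J_\gamma)_{jk}$, for each entry and each $\epsilon>0$, shows that $P_nJ_\gamma=o_p(1)$ uniformly on this ball.

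By the mean value theorem, the last term of the normal equation is thus $o_p(1)|\tilde\gamma-\gamma^*|$. With (A.2), this gives

$$H_n(\tilde\beta-\beta_0)=P_n(De)+o_p(n^{-1/2}). \tag{A.3}$$

Now $H_n\to H$ in probability, and $De$ has mean zero and covariance $\Lambda$. The central limit theorem and Slutsky's theorem finish the proof. ∎

### Proof of Theorem 2

Let $\langle x,y\rangle=x^TH_ny$ and $\|x\|^2=\langle x,x\rangle$. Since $H_n\to H$ and $\tilde\beta\to\beta_0$ in probability, there is a constant $C$ such that, with high probability,

$$C^{-1}|x|_1\le\|x\|\le C|x|_1\ \text{ for all }x,\qquad w_j\le C\ \text{ for }j\in S.$$

We work on this event. Put $\eta=|\tilde\beta-\beta_0|_1+n^{-1/2}$. Then $\eta=O_p(n^{-1/2})$, and $w_j\ge1/\eta$ for $j\notin S$.

The quadratic $L_n(\cdot,\tilde\gamma)$ is minimized at $\tilde\beta$. Up to an additive constant, (2.2) is therefore

$$F(\beta)=\|\beta-\tilde\beta\|^2+\lambda_n\sum_jw_j|\beta_j|.$$

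Let $\Pi$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\mathcal V=\{\beta:\beta_j=0\text{ for }j\notin S\}$.

*Step 1: compare $\hat\beta$ with $\Pi\hat\beta$.* Let $v=\hat\beta-\Pi\hat\beta$ and $s=\sum_{j\notin S}|\hat\beta_j|$. Setting the coordinates of $\hat\beta$ outside $S$ to zero gives a point of $\mathcal V$, so $\|v\|\le Cs$ and $|v|_1\le C^2s$. Since $v$ is orthogonal to $\Pi\hat\beta-\beta_0\in\mathcal V$,

$$
\begin{aligned}
0\ge F(\hat\beta)-F(\Pi\hat\beta)
&\ge\|v\|^2-2\langle v,\tilde\beta-\beta_0\rangle+\frac{\lambda_ns}{\eta}-C\lambda_n|v|_1\\
&\ge\frac{\lambda_ns}{\eta}\Big(1-\frac{2C^2\eta^2}{\lambda_n}-C^3\eta\Big).
\end{aligned}
$$

The last factor tends to one in probability, because $n\lambda_n\to\infty$. Hence, with high probability, $s=0$, that is, $\hat\beta\in\mathcal V$.

*Step 2: compare $\hat\beta$ with $\Pi\tilde\beta$.* Let $d=\hat\beta-\Pi\tilde\beta$. When $\hat\beta\in\mathcal V$, Pythagoras' theorem gives

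$$0\ge F(\hat\beta)-F(\Pi\tilde\beta)\ge\|d\|^2-C^2\lambda_n\|d\|,$$

so $\|d\|\le C^2\lambda_n$. We have $\Pi\beta_0=\beta_0$ and $(\Pi x)_S=(H_{n,SS})^{-1}(H_nx)_S$. Thus (A.3) yields

$$\hat\beta_S-\beta_{0,S}=(H_{n,SS})^{-1}P_n(D_Se)+o_p(n^{-1/2})+O_p(\lambda_n).$$

If $\lambda_n\to0$, the right side is $o_p(1)$, so with high probability no coordinate in $S$ is estimated as zero. Together with Step 1, this proves (i). If $\sqrt n\lambda_n\to0$, the central limit theorem and Slutsky's theorem give (ii). ∎

### Two Examples Concerning the Printed Conditions

These examples are not used in the proofs. They show that neither correction (a) nor correction (b) can be dropped.

Let $p=2$ and $\Gamma=[-1,1]$, and let $A$ be Bernoulli$(1/2)$, independent of $X$. There are two strata, each of probability $1/2$. In the first, $X_2=Y=0$ and $X_1$ is a scaled Student variable with $5/2$ degrees of freedom. In the second, $X_1=0$. The remaining choices are as follows.

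*Example (a).* In the second stratum let $X_2=Y=1$. Take $\varphi=\gamma X_1+\gamma^2X_2$ and $EX_1^2=1$. Then $G(0,\gamma)-G(0,0)=\gamma^4/2$.

*Example (b).* In the second stratum let $T=1/X_2$ have density $6t^{-7}$ on $(1,\infty)$, and in the first let $T=0$. Put

$$Y=T^2,\qquad \chi(t)=\frac{t^4}{1+t^4},\qquad \kappa(t)=3t^{-3}\{2\chi(t)-\chi(t)^2\}.$$

Take $\varphi=\gamma X_1+T^2\chi(\gamma T)$ and $EX_1^2=\int_0^\infty\kappa$. A change of variable gives $G(0,\gamma)-G(0,0)=\gamma^2\int_0^{|\gamma|}\kappa$.

In both examples $Y$ is a function of $X$, so $\beta_0=0$ and $G(\beta,\gamma)=\beta^TH\beta+G(0,\gamma)$. Conditions (A0)–(A2) hold with $\theta^*=0$, and the printed version of $U$, whose lower block is $2EX_1^2$, is nonsingular. In (a), condition (A4) holds with or without the square. In (b), the omitted term of $U$ vanishes, so (A3) holds. Also, (A4) holds there without the square, because $\chi'''$ is bounded and $ET^5<\infty$.

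We use the stable limit theorem [16] in the following form. Suppose that $EW=0$, and that $x^{5/4}P(W>x)$ and $x^{5/4}P(W<-x)$ have finite limits, not both zero, as $x\to\infty$. Then $n^{1/5}P_nW$ converges in law to a continuous distribution with support $\mathbb R$.

Suppose that $\tilde\beta=O_p(n^{-1/2})$. The normal equation for the coefficient of $X_1$ gives

$$\tilde\gamma\,P_n\{(A-\tfrac12)X_1^2\}=O_p(n^{-1/2}),$$

so $\tilde\gamma=O_p(n^{-3/10})$. The nonnegative quantity $P_n\{Y\varphi(X;\tilde\gamma)\}$ is at most $\tilde\gamma^2$ in (a). In (b) it is at most $\tilde\gamma^4(\max_iT_i)^3P_nT^5$, where $\max_iT_i=O_p(n^{1/6})$. Since $P_n(YD)=O_p(n^{-1/2})$, in both cases

$$0\le L_n(0,0)-L_n(\tilde\theta)\le2P_n\big[Y\{\varphi(X;\tilde\gamma)+D^T\tilde\beta\}\big]=O_p(n^{-3/5}). \tag{A.4}$$

On the other hand, in (a),

$$L_n(0,0)-L_n(0,n^{-1/10})\ge n^{-2/5}\{n^{1/5}P_n(2Y-X_1^2)-1\}.$$

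In (b), fix $m\ge1$ with $3m^4/4>EX_1^2+1$. The event $\{\max_iT_i\ge mn^{1/6}\}$ has positive limiting probability, and on it

$$L_n(0,0)-L_n(0,n^{-1/6})\ge n^{-1/3}(3m^4/4-P_nX_1^2).$$

In either example the decrease in loss exceeds $n^{-2/5}$ with probability bounded away from zero, contradicting (A.4). Hence $\sqrt n\tilde\beta$ is not tight, and the conclusion of Theorem 1 fails.

Finally, $\hat\beta=0$ implies $\|\tilde\beta\|^2=F(0)\le F(\tilde\beta)\le3\lambda_n$. Selection consistency therefore also fails when $n\lambda_n\to\infty$ sufficiently slowly.
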